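# A Dichotomy for Influence Contribution Allocation from Imperfect Timestamps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Influence contribution allocation (ICA), introduced by Zhu, Tang, Tang and Chen, asks for the estimate of each influencer's contribution to a campaign that has the least mean-squared error. Their algorithms require every activation time exactly. In practice, times are rounded, delayed or lost.

We classify all logging schemes that record each user's discrete activation time independently through a fixed, finitely supported channel, under both the independent cascade (IC) and the linear threshold (LT) model. One explicit condition, which we call *stability*, decides the complexity. For a stable scheme, an exact posterior cascade can be sampled on every directed network with a linear number of operations, in expectation over the log. This gives error within a factor $1+\varepsilon$ of the optimum. For every other scheme, there are $n$-node networks with two influencers on which the optimal error is $O(n)$ but a polynomial-time estimator has error $\Omega(n^2)$, unless the closest vector problem in dimension $d$ can be approximated within $O(\sqrt d)$ in randomized polynomial time. Under the sparse learning parity with noise (LPN) assumption, an excess error of $\Omega(n^2)$ remains when all non-influencers have bounded degree. Both lower bounds concern logs generated by the model itself.

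## 1 INTRODUCTION

A provider that shares advertising revenue among influencers has to infer who caused which engagements. Zhu, Tang, Tang and Chen [18] formulated this task as minimizing the mean-squared error of the estimated contributions. They identified the optimum as a Shapley value, computed it under the LT model, and approximated it under the IC model. Their methods rest on exact timestamps, which make the activations of different users conditionally independent.

This leaves open what a provider must record in order to allocate well. Since the objective of [18] is an average over campaigns, hardness on contrived observations would not answer the question.

To see what can go wrong, suppose that the log does not say whether a user $w$ engaged in round 1 or round 2. A follower activated by $w$ then engages in round 2 or round 3. If only engagement is recorded, the follower's entry is the same in both cases. If times are recorded in windows of two rounds, the follower's entry differs, so it is evidence about $w$. A follower of many users is then evidence about all of them jointly.

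We call a scheme *stable* if an ambiguity about a user's time never affects the law of a follower's entry (Definition 2.2). We prove that this property is the boundary of tractability, under the assumptions stated below.

- For stable schemes, we sample exactly from the posterior in $O(n+m)$ operations, in expectation over the log, on every network with $n$ nodes and $m$ edges. With $k$ influencers, this approximates the ICA objective within $1+\varepsilon$ in $O(k(n+m)/\varepsilon)$ expected operations (Theorem 2.3).
- For every unstable scheme, no efficient estimator has approximation ratio $o(n)$, assuming the worst-case hardness of approximating closest vectors within $O(\sqrt d)$ (Theorem 2.4).
- For every unstable scheme, assuming sparse LPN, there is no approximation scheme even when all non-influencers have bounded degree (Theorem 2.5).

**Applications.** Table 1 classifies common logs. Losing all timestamps is harmless to tractability if the set of engaged users is known, whereas losing a random one percent of the entries is not. The two diffusion models also differ: recording only the day of the week is tractable under LT and hard under IC.

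**Table 1: Examples. "Hard" refers to Theorems 2.4 and 2.5.**

| Entry recorded for each user | IC | LT |
|---|---|---|
| Exact time [18] | stable | stable |
| Exact time up to a deadline, otherwise "not yet" | stable | stable |
| Eventually active or not | stable | stable |
| Time modulo $P\ge2$, or "inactive" | hard | stable |
| Time in windows of $P\ge2$ rounds | hard | hard |
| Active or not at a fixed round $\ge2$ | hard | hard |
| Exact time, lost with a fixed probability in $(0,1)$ | hard | hard |
| Time, one round late with a fixed probability in $(0,1)$ | hard | hard |

**Organization.** Section 2 gives the definitions and states the theorems. Section 3 determines the posterior for stable schemes, and Section 4 samples it. Section 5 proves the lower bounds. Section 6 discusses related work, and Section 7 concludes.

## 2 PRELIMINARIES AND PROBLEM DEFINITION

### 2.1 Social Influence

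A network is a directed graph $G=(V,E)$ with edge probabilities $p_{u,v}$ and a set $S$ of $k$ influencers. We use the live-edge form of the two models [13]. Each $v\notin S$ independently draws a set $T_v$ of in-neighbors, whose edges to $v$ are *live*. The law $\pi_v$ of $T_v$ is as follows.

- *IC model.* Each in-neighbor $u$ is included independently with probability $p_{u,v}$.
- *LT model.* $T_v=\{u\}$ with probability $p_{u,v}$, and $T_v=\emptyset$ with the remaining probability.

A *cascade* is a tuple $\omega=(T_v)_{v\notin S}$ with $\pi(\omega)=\prod_v\pi_v(T_v)>0$. The activation time $t(v)$ is the live distance from $S$. It is determined by $t=0$ on $S$ and
$$t(v)=1+\min_{u\in T_v}t(u),\tag{1}$$
where $\min\emptyset=\infty$ and $\infty+1=\infty$.

For an active node $v$, let $S_\omega(v)$ be the set of influencers from which $v$ is at live distance $t(v)$. Following [18, Definition 2.1 and Section 3.3], the contribution of $s\in S$ is
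$$\psi_\omega(s)=\sum_{v\notin S:\ t(v)<\infty,\ s\in S_\omega(v)}\frac1{|S_\omega(v)|}.$$

### 2.2 Problem Definition

**Definition 2.1.** A *logging scheme* is a family $W=(W_t)_{t\in\{1,2,\dots,\infty\}}$ of finitely supported distributions with rational probabilities on a countable alphabet. Given $\omega$, the *log* $Y$ has independent entries $Y_v\sim W_{t(v)}$ for $v\notin S$.

The scheme is fixed, and constants may depend on it. We assume that $W_t$ can be listed in time polynomial in $t$. In upper bounds, an *operation* is an arithmetic step, a biased coin flip, or an evaluation of $W_t(y)$ or of
$$\theta(y)=\min\{t:W_t(y)>0\}.$$

An estimator receives the network and $Y$, and outputs $\hat\psi(s)$ for each $s\in S$. Its error is the objective of [18, Eq. (3)]:
$$\mathrm{MSE}=\frac1k\sum_{s\in S}\mathbb E\big[(\hat\psi(s)-\psi_\omega(s))^2\big].$$
The minimum, denoted MMSE, is attained by $\mathbb E[\psi_\omega(s)\mid Y]$. An estimator is *efficient* if its running time, averaged over $Y$ and its own coins, is polynomial in the size of the network.

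**Definition 2.2.** Times $a$ and $b$ are *confusable*, written $a\approx b$, if the supports of $W_a$ and $W_b$ intersect. The scheme is *stable under IC* if
$$a\approx b\ \text{ and }\ a<c\le b\quad\Longrightarrow\quad W_{c+1}=W_{a+1}.$$
It is *stable under LT* if this implication holds for $c=b$. The times $b$ and $c$ may be infinite.

### 2.3 Assumptions and Main Results

An instance of $\mathrm{GapCVP}_\gamma$ consists of a full-rank lattice $\mathcal L\subseteq\mathbb Z^d$, a vector $w\in\mathbb Z^d$ and a positive integer $\rho$. The task is to distinguish the *close* case $\mathrm{dist}(w,\mathcal L)\le\rho$ from the *far* case $\mathrm{dist}(w,\mathcal L)>\gamma\rho$, in Euclidean distance. No polynomial-time algorithm is known for any $\gamma$ polynomial in $d$.

A *sparse LPN sample* for a uniform secret $x\in\{0,1\}^N$ consists of three independent uniform indices and a label. The label is the parity of $x$ on these indices, flipped with probability $\mu$. The *sparse LPN assumption* (see [1, 3]) states that, for all constants $\mu\in(0,1/2)$ and $C$, polynomial-size circuits have advantage $o(1)$ in distinguishing $CN$ samples from samples with uniform labels.

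Each theorem holds for either model, with stability taken under that model.

**Theorem 2.3.** *If $W$ is stable, an exact sample of $\omega$ given $Y$ can be drawn on every network in $O(n+m)$ operations, in expectation over $Y$ and the algorithm's coins. For $\varepsilon\in(0,1]$, there is an estimator with $\mathrm{MSE}\le(1+\varepsilon)\mathrm{MMSE}$ that uses $O(k(n+m)/\varepsilon)$ expected operations.*

**Theorem 2.4.** *If $W$ is unstable, there are constants $c_0,C_0>0$ with the following property. Suppose an efficient estimator has $\mathrm{MSE}\le c_0n^2$ on all sufficiently large acyclic networks with two influencers and $\mathrm{MMSE}\le6n$. Then $\mathrm{GapCVP}_{C_0\sqrt d}$ has a randomized polynomial-time algorithm.*

**Theorem 2.5.** *If $W$ is unstable and the sparse LPN assumption holds, there are constants $c_1,\Delta>0$ with the following property. Every efficient estimator has $\mathrm{MSE}\ge\mathrm{MMSE}+c_1n^2$ on some arbitrarily large acyclic networks with two influencers in which all other nodes have degree at most $\Delta$.*

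## 3 PROPERTY OF STABLE LOGS

In this section and the next, $W$ is stable. We show that the posterior is a product distribution conditioned on a reachability event.

### 3.1 Structure of Stable Schemes

Under both models,
$$a\approx b\quad\Longrightarrow\quad W_{a+1}=W_{b+1}.\tag{2}$$
Call $W$ *exact* if no two distinct times are confusable. Otherwise, let $\tau$ be the least time that is confusable with a different time.

**Proposition 3.1.** *Let $W$ be stable and not exact. Then there are only finitely many distinct $W_t$. Under IC, moreover, $W_t=W_{\tau+1}$ for all finite $t>\tau$, and either $W_\infty=W_{\tau+1}$ or $\infty$ is confusable with no finite time.*

*Proof.* Let $\tau\approx b$ with $b>\tau$. Equal distributions are confusable, so iterating (2) gives $W_{\tau+i}=W_{b+i}$ for all $i\ge1$. This proves the first claim.

Under IC, taking $c=\tau+1$ gives $W_{\tau+2}=W_{\tau+1}$, and (2) extends this to all later finite times. If a finite $a$ satisfies $a\approx\infty$, then $a\ge\tau$ and $W_\infty=W_{a+1}=W_{\tau+1}$. □

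For exact $W$, put $J=0$. Otherwise, fix $J\ge\tau+1$ such that every $W_t$ with finite $t$ is among $W_1,\dots,W_J$.

### 3.2 Factorization of the Posterior

Fix a vector $y$ of entries, each in the support of some $W_t$. Put $\theta_v=\theta(y_v)$ for $v\notin S$ and $\theta_s=0$ for $s\in S$. Define
$$r(T)=1+\min_{u\in T}\theta_u,\qquad\lambda_v(T)=W_{r(T)}(y_v).$$
Partition the non-influencers into
$$B=\{v\notin S:W_{\theta_v+1}=W_\infty\},\qquad A=V\setminus(S\cup B).$$
By (2),
$$W_j(y_v)>0\quad\Longrightarrow\quad\big(v\in B\iff W_{j+1}=W_\infty\big).\tag{3}$$
In particular, $W_\infty(y_v)>0$ implies $v\in B$.

A *cluster* of $\omega$ is a nonempty set $C\subseteq A$ with $T_v\subseteq C\cup B$ for all $v\in C$. For $u\notin S$, let
$$t^{u,j}(v)=\min\{t(v),\ j+\mathrm{dist}_\omega(u,v)\},$$
where $\mathrm{dist}_\omega$ is live distance. These are the activation times if $u$ is also switched on in round $j$. They do not depend on $y$, and $t^{u,\infty}=t$.

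The next lemma gives both the correctness and the running time of the sampler.

**Lemma 3.2.** *Suppose $\lambda_v(T_v)>0$ for all $v\notin S$, and write $r_v=r(T_v)$.*

*(a) If there is no cluster, then $W_{t(v)}=W_{r_v}$ for all $v\notin S$.*

*(b) If there is a cluster and all clusters contain $u$, then some $j\in\{1,\dots,J\}$ satisfies $W_{t^{u,j}(v)}=W_{r_v}$ for all $v\notin S$.*

*Proof.* The hypothesis gives $r_v\approx\theta_v$. Write $t'=t$ in case (a) and $t'=t^{u,j}$ in case (b), with $j$ to be chosen.

*Exact schemes.* Here $\theta_v=r_v$, so $\theta$ satisfies (1) and equals $t$. The set $B$ consists of the inactive nodes. There is no cluster, since its earliest node would have no earlier live in-neighbor.

*LT model, $W$ not exact.* Call the element of $T_v$ the parent of $v$, and call $v$ *correct* if $W_{t'(v)}=W_{r_v}$. If $v$ has a parent $w\notin S$, then (2) gives
$$W_{r_v}=W_{\theta_w+1}=W_{r_w+1}.$$
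By (2) again, correctness passes from $w$ to $v$ whenever $t'(v)=t'(w)+1$.

A node with no parent, or with a parent in $B$, has $W_{r_v}=W_\infty$ and hence lies in $B$. So each live cycle lies wholly in $B$ or wholly in $A$. Cycles in $A$ are clusters, and every cluster contains such a cycle.

In case (a), there is no cycle in $A$. In case (b), there is exactly one, and it contains $u$. Since $u\in A$, the time $r_u$ is finite. Choose $j\le J$ with $W_j=W_{r_u}$, which makes $u$ correct.

Parentless nodes, children of influencers and nodes on cycles in $B$ are also correct. Every other node descends from one of these nodes or from $u$, with $t'$ increasing by one along each edge. Hence all nodes are correct.

*IC model, $W$ not exact.* For $i<\tau$, we have $\theta_v=i$ if and only if $r_v=i$. Induction on $i$ using (1) therefore shows that $r_v=i$ if and only if $t(v)=i$, for all $i\le\tau$. Take $j=\tau+1$. Then $r_v$ and $t'(v)$ are equal or both exceed $\tau$. If $W_\infty=W_{\tau+1}$, Proposition 3.1 finishes the proof.

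Otherwise, $\infty$ is confusable with no finite time, so $B=\{v:\theta_v=\infty\}=\{v:r_v=\infty\}$. Thus $T_v\subseteq B$ for $v\in B$, and $t'=\infty$ on $B$. The set $\{v\in A:t'(v)=\infty\}$ is empty, because otherwise it would be a cluster, and one avoiding $u$ in case (b). So $r_v$ and $t'(v)$ are finite at the same nodes, and Proposition 3.1 applies again. □

**Proposition 3.3.** *For every cascade $\omega$,*
$$\Pr[Y=y\mid\omega]=\mathbf 1_{\{\omega\text{ has no cluster}\}}\prod_{v\notin S}\lambda_v(T_v).$$

*Proof.* If the right side is positive, apply Lemma 3.2(a). Now suppose the left side is positive, so that $t(v)\approx\theta_v$ for all $v\notin S$.

We first show $W_{t(v)}=W_{r(T_v)}$. This is clear if $T_v$ is empty or meets $S$. Otherwise, under LT it is (2). Under IC, suppose the minima of $t$ and $\theta$ over $T_v$ differ, and call them $a<c$ in increasing order. At a node attaining $a$, the other function has a value $b\ge c$ with $a\approx b$. Stability gives $W_{a+1}=W_{c+1}$.

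It remains to exclude a cluster $C$. Nodes of $A$ are active by (3). Take the earliest $v\in C$ and a node $w\in T_v$ with $t(w)=t(v)-1$. Then $w\in B$, so (3) gives $W_{t(v)}=W_\infty$. This puts $v$ in $B$, a contradiction. □

## 4 EFFICIENT COMPUTATION

### 4.1 Posterior Sampling

For an observed log $y$, let $\mu_v$ be the distribution proportional to $\pi_v\lambda_v$. By Proposition 3.3, the posterior is $\prod_v\mu_v$ conditioned on having no cluster. We sample it by cluster popping [9].

**Algorithm 1: Posterior Sampling**

```
Input: network G, influencer set S, log y
1  compute θ_v for all v, and the sets A and B;
2  draw T_v from μ_v for every v outside S;
3  while there is an inclusion-minimal cluster C do
4      redraw T_v from μ_v for every v in C;
5  return (T_v);
```

We use the following result of Guo, Jerrum and Liu [12], in the form given in [10, Section 2]. Consider bad events on independent variables such that any two events sharing a variable are disjoint. Let $q_\emptyset>0$ be the probability that none occurs, and $q_i$ the probability that only the $i$th occurs. Repeatedly redrawing the variables of occurring events yields an exact sample conditioned on no bad event. The $i$th event is redrawn $q_i/q_\emptyset$ times in expectation.

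The event that $C$ is a minimal cluster depends only on $(T_v)_{v\in C}$. A nonempty intersection of clusters is a cluster, so distinct minimal clusters are disjoint. The result therefore applies, and Algorithm 1 is exact.

### 4.2 Time Complexity

Cluster popping can take exponential time on directed graphs [9]. We show that slow logs are rare enough to cancel this cost.

**Lemma 4.1.** *Averaged over $Y$, each $T_u$ is drawn at most $J+2$ times in expectation.*

*Proof.* If $u\in B$, it is drawn once. Suppose $u\in A$. Under $\prod_v\mu_v$, let $Z(y)$ be the probability that there is no cluster, and $Z_u(y)$ the probability that no cluster avoids $u$. At most one minimal cluster contains $u$, so the expected number of draws is
$$1+\sum_{C\ni u}\frac{q_C}{q_\emptyset}=\frac{Z_u(y)}{Z(y)}.$$
Let $\Pi(y)=\prod_v\sum_T\pi_v(T)\lambda_v(T)$. Proposition 3.3 gives $\Pr[Y=y]=\Pi(y)Z(y)$, so the denominator cancels when we average. Recalling that $A$, the clusters and $\lambda_v$ depend on $y$, we get
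$$
\begin{aligned}
\mathbb E\Big[\mathbf 1_{\{u\in A\}}\frac{Z_u(Y)}{Z(Y)}\Big]
&\le\sum_\omega\pi(\omega)\sum_y\mathbf 1_{\{u\in A,\ \text{no cluster avoids }u\}}\prod_v\lambda_v(T_v)\\
&\le\sum_\omega\pi(\omega)\sum_{j\in\{1,\dots,J,\infty\}}\ \sum_y\prod_vW_{t^{u,j}(v)}(y_v)\\
&=J+1.
\end{aligned}
$$
The second inequality is Lemma 3.2. □

*Proof of Theorem 2.3.* A draw from $\mu_v$ costs $O(1+\mathrm{indeg}(v))$ operations. This is immediate under LT. Under IC, we adapt the first-live-edge method of [18]. Order the in-neighbors $u_1,u_2,\dots$ by increasing $\theta$. Choose $u_i$ as the first live one with weight
$$p_{u_i,v}\prod_{i'<i}(1-p_{u_{i'},v})\cdot W_{\theta_{u_i}+1}(y_v),$$
or choose none with weight $\pi_v(\emptyset)W_\infty(y_v)$. Then sample the later edges independently with their prior probabilities. Finite values of $\theta$ are at most $\max(n,J)$, so one bucket sort supplies all the orders.

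Reverse the live edges, delete $B$ and merge $S$ into a root. Clusters become the root-free sets with no outgoing edge. The depth-first implementation of Guo and He [10, Section 3.2] pops these in time linear in the total size of the draws. It redraws all edges of a node together, so it applies unchanged. Lemma 4.1 now gives $O(n+m)$ expected operations.

The contributions in a sample can be computed in $O(k(n+m))$ operations by propagating the sets $S_\omega(v)$ in breadth-first order. Average them over $R=\lceil1/\varepsilon\rceil$ samples. Given $Y$, the true cascade and the samples are independent and identically distributed. Hence $\mathrm{MSE}=(1+1/R)\,\mathrm{MMSE}$. □

## 5 HARDNESS FOR UNSTABLE LOGS

Let $W$ be unstable. Fix $a<c\le b$ with $a\approx b$ and $W_{a+1}\ne W_{c+1}$, where $c=b$ under LT. Fix symbols $y^*$ and $y^\circ$ with
$$\eta=\min\{W_a(y^*),W_b(y^*)\}>0,\qquad\beta=|W_{a+1}(y^\circ)-W_{c+1}(y^\circ)|>0.$$
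The first inequality lets a network hide bits. The second lets it reveal weighted sums of those bits.

### 5.1 Bits and Probes

The influencers are $s_0$ and $s_1$. A *clock edge of time $j$* is an edge leaving the end of a fresh path of $j$ probability-one edges from an influencer. Clock edges of time $\infty$ are omitted.

A *bit* of bias $p$ is a node with two incoming clock edges. The first has time $a-1$ and probability $p$. The second has time $b-1$, and probability $1$ under IC or $1-p$ under LT. The bit $h$ is activated at time $a$ with probability $p$, and then has value $x_h=1$. Otherwise, its time is $b$ and $x_h=0$. Bits are fair unless stated otherwise.

Both constructions have two special bits $z_0,z_1$, which we identify with their values. The first clock edge of $z_0$ comes from $s_0$, and every other clock edge comes from $s_1$.

We generate the entries of bits as follows. Each bit is *erased* independently with probability $\eta$, and then logs $y^*$. An unerased bit with time $t$ logs a draw from $(W_t-\eta\delta_{y^*})/(1-\eta)$, where $\delta_{y^*}$ is a point mass. The *record* of a group of bits lists which are erased and the values of the others. The entries of the group can be generated from its record.

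A *probe* has weights $\alpha_h\ge0$ on bits and an integer scale $M\ge\max(2,\sum_h\alpha_h)$. Let
$$g(x)=x/M\ \text{ under LT},\qquad g(x)=1-(1-1/M)^x\ \text{ under IC}.$$
The probe is a node with an edge of probability $g(\alpha_h)$ from each bit $h$ of positive weight. It also has a clock edge of time $c$, with probability $1$ under IC or the remaining weight under LT. Its *load* is $L=\sum_h\alpha_hx_h$.

Given the bits, a probe has time $a+1$ with probability $g(L)$ and time $c+1$ otherwise, independently of other probes. Its entry can therefore be generated from its load.

**Lemma 5.1.** *The entries of $R$ probes with the same weights and scale determine their load within $1/9$, except with probability $2\exp(-2R\beta^2/(36M)^2)$.*

*Proof.* The probability of logging $y^\circ$ is affine in $g(L)$ with slope $\pm\beta$, and $g'\ge1/(4M)$ on $[0,M]$. Apply Hoeffding's inequality to the frequency of $y^\circ$. □

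The next lemma shows that a large group of bits masks small integer shifts, even given its record.

**Lemma 5.2.** *For a group of $K$ fair bits, let $P_j$ be the joint law of its record and of its sum plus the integer $j$. Then*
$$d_{\mathrm{TV}}\Big(\bigotimes_iP_{j_i},\ \bigotimes_iP_0\Big)\le\sqrt{\frac{2\sum_ij_i^2}{\eta K}}.$$

*Proof.* Let $H^2(P,Q)=1-\sum\sqrt{PQ}$. The Hellinger distance $H$ is a metric, $H^2$ is subadditive over products, and $d_{\mathrm{TV}}\le\sqrt2H$.

Suppose $e$ bits are erased, and let $Q=\mathrm{Bin}(e+1,1/2)$. The masses at $i$ of $\mathrm{Bin}(e,1/2)$ and of its unit shift are $Q(i)(1\mp u_i)$, where $u_i=(2i-e-1)/(e+1)$. Their squared Hellinger distance is
$$1-\mathbb E_Q\sqrt{1-u_i^2}\le\mathbb E_Q\,u_i^2=\frac1{e+1}.$$
Averaging over $e\sim\mathrm{Bin}(K,\eta)$ gives $H^2(P_1,P_0)\le1/(\eta K)$. The triangle inequality gives $H^2(P_j,P_0)\le j^2/(\eta K)$, and the lemma follows. □

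### 5.2 Reduction from the Closest Vector Problem

We make the log reveal $z_0w+X$ modulo $\mathcal L$, where $X$ is a noise vector, and little else. As in the protocol of Goldreich and Goldwasser [8], this determines $z_0$ in the far case and hides it in the close case.

**Construction.** Let the instance $(\mathcal L,w,\rho)$ have length $\ell\ge d$. Multiply $\mathcal L$, $w$ and $\rho$ by $\ell$, and choose $0\le\kappa\le\ell$ with $\ell\le\rho/2^\kappa<2\ell$. Put
$$\Gamma=\lceil144/\eta\rceil,\qquad K=\Gamma\ell^2,\qquad\gamma=\sqrt{8\Gamma d}.$$

Let $f_1,\dots,f_d$ be the dual basis, let $D=\det\mathcal L$, and let
$$F=\{2^jf_i:1\le i\le d,\ 0\le j\le\lceil\log_2D\rceil\}.$$
If $u\in\mathbb Z^d\setminus\mathcal L$, some $\langle f_i,u\rangle$ is at distance at least $1/D$ from $\mathbb Z$. Doubling a number doubles this distance as long as it is below $1/4$. Hence
$$u\in\mathbb Z^d\setminus\mathcal L\quad\Longrightarrow\quad\mathrm{dist}(\langle f,u\rangle,\mathbb Z)\ge1/4\ \text{ for some }f\in F.\tag{4}$$

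Besides $z_0$, $z_1$ and the clocks, the network has three parts.

1. *Noise.* For $1\le i\le d$ and $0\le j\le\kappa$, take $K$ bits with sum $X_{ij}$. Set $X_i=\sum_j2^jX_{ij}$ and $U=z_0w+X$. Call $z_0$ and the noise bits the *data bits*, and let $M_0$ be their number. Then $U=\sum_hx_hu_h$ over the data bits, for fixed integer vectors $u_h$.

2. *Measurements.* For each $f\in F$, take $K'=\Gamma|F|M_0^2$ *mask bits*, with sum $M_f$. Add $R=\lceil(36M/\beta)^2(d+|F|)\rceil$ probes of scale $M=M_0+K'$. They have weight $1$ on these mask bits and weight $\mathrm{frac}\langle f,u_h\rangle$ on each data bit $h$. Their load is
$$L_f=\mathrm{frac}\langle f,U\rangle+j_f+M_f,\tag{5}$$
where $j_f\in\{0,\dots,M_0\}$ is determined by the data bits.

3. *Audience.* Let $n_0$ be the number of bits and probes so far. Add $N=n_0^2$ probes of scale $2$, with weight $1$ on each of $z_0$ and $z_1$. Their edges from $z_0$ and $z_1$ have probability $1/2$ in both models.

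The network is acyclic, and $N\le n=O(N)$ is polynomial in $\ell$.

**Lemma 5.3.** *In the far case, if $2^d\ge n$, then $\mathrm{MMSE}\le5.5n$.*

*Proof.* The coordinates of $X-\mathbb EX$ are independent and sub-Gaussian with variance proxy $\sigma^2=K4^\kappa/3$. Thus $\mathbb E\exp(\|X-\mathbb EX\|^2/(4\sigma^2))\le2^{d/2}$. By Markov's inequality, except with probability $2^{d/2}e^{-3d/2}\le2^{-d}$,
$$\|X-\mathbb EX\|\le\sqrt{6\sigma^2d}\le\gamma\rho/2.$$
By Lemma 5.1, except with probability $2\cdot2^{-d}$, the log gives $z_0+z_1$ exactly and gives estimates $\hat L_f$ within $1/9$ of every $L_f$.

Assume these events. Call $(z,X')\in\{0,1\}\times\mathbb Z^d$ a *candidate* if $\|X'-\mathbb EX\|\le\gamma\rho/2$ and $\langle f,zw+X'\rangle$ is within $1/9$ of $\hat L_f$ modulo $1$ for all $f\in F$. The true pair is a candidate. If $(0,X')$ and $(1,X'')$ were both candidates, (4) would give $w+X''-X'\in\mathcal L$. Then $\mathrm{dist}(w,\mathcal L)\le\gamma\rho$, a contradiction. So we recover $z_0$, and then $z_1$.

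Estimate $\psi_\omega(s)$ by the number of clock nodes of $s$ plus its expected share of the audience given the recovered $z_0,z_1$. Given the true values, the audience shares are independent and lie in $[0,1]$. The other non-clock nodes contribute at most $n_0$. The error is therefore at most
$$2(N/4+n_0^2)+3\cdot2^{-d}n^2\le5.5n.\qquad\square$$

**Lemma 5.4.** *In the close case, for large $N$, every estimator has $\mathrm{MSE}\ge\eta^2N^2/2000$.*

*Proof.* Condition on the event $\Omega$ that $z_0$ and $z_1$ are both erased and $z_0+z_1=1$. It has probability $\eta^2/2$ and leaves $z_0$ uniform. The whole log can now be generated from the records and the loads $L_f$. We compare their laws for $z_0=0$ and $z_0=1$.

First delete every $j_f$ from (5). Conditioning on the data bits and applying Lemma 5.2 to the masks shows that each law moves by at most $\sqrt{2/(\eta\Gamma)}$. What remains depends on the data bits only through their records and $U\bmod\mathcal L$.

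Choose $e\in w+\mathcal L$ with $\|e\|\le\rho$, so that $U\equiv X+z_0e\pmod{\mathcal L}$. Write $e_i=\sum_j2^je_{ij}$ with integers satisfying $|e_{ij}|\le1$ for $j<\kappa$ and $|e_{i\kappa}|\le|e_i|/2^\kappa$. Then
$$\sum_{i,j}e_{ij}^2\le d\kappa+4\ell^2\le5\ell^2.$$
Adding $e$ to $X$ amounts to shifting each $X_{ij}$ by $e_{ij}$. By Lemma 5.2, this costs at most $\sqrt{10/(\eta\Gamma)}$. The two laws of the log are thus within total variation distance $(2\sqrt2+\sqrt{10})/12<1/2$.

Consequently, the test $\hat\psi(s_0)>N/4$ gets $z_0$ wrong with probability at least $1/4$. If $z_0=0$, then $\psi_\omega(s_0)=a-1$. If $z_0=1$, then $\psi_\omega(s_0)$ is at least the number of live edges from $z_0$ to the audience, which exceeds $0.4N$ with probability $1-o(1)$.

So, given $\Omega$, the error for $s_0$ is at least $N/10$ with probability at least $1/5$. Multiply by $\Pr[\Omega]$ and divide by $k=2$. □

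*Proof of Theorem 2.4.* Set $C_0=\sqrt{8\Gamma}$, and choose $c_0$ with $4c_0n^2\le\eta^2N^2/2000$. If $2^d<n$, or if $\ell$ is below a constant, solve the instance exactly by the $2^{O(d)}\mathrm{poly}(\ell)$ algorithm of [14].

Otherwise, build the network. Under IC, round irrational probabilities to rationals within $n^{-4}$. This changes the law of the cascade by at most $n^{-2}$ in total variation. It changes the error of any estimator with values in $[0,n]$ by at most $1$.

Clip the assumed estimator to $[0,n]$. In the far case, $\mathrm{MMSE}\le6n$, so its error is at most $c_0n^2$. In the close case, its error is at least $3c_0n^2$. We can simulate cascades, their contributions and their logs, so a constant number of trials distinguishes the cases with probability $0.9$. By Markov's inequality, stopping after a large constant times the expected time bound keeps the success probability above $2/3$. □

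### 5.3 Bounded Degree

With bounded degree, masks have constant size and a constant fraction of them fail. We show that the leaks do not spread far, and that a sparse LPN instance survives on the remaining variables.

**Construction.** Fix a small rational $\delta>0$. Put $C=\lceil\delta^{-2}\rceil$ and $\epsilon=\delta/(10^4C^2)$. Choose $K\ge1$ with $(1-\eta)^K\le\epsilon$, and put $\mu=\delta/(2K)$ and $\nu=2\mu(1-\mu)$. The constants $K'$ and $R$ are chosen below, in this order. The network is random and has four parts.

1. *Variables.* For each $i\in[N]$, take $K$ bits, with parity $x_i$.

2. *Equations.* For each $q\in\{0,\dots,CN\}$, fill four positions with independent uniform variables. Take $K$ noise bits of bias $\nu$, and $K'$ mask bits with sum $M_q$. Let $\sigma_q$ be the sum of the noise bits and of the bits of the four variables, with multiplicity, plus $z_0$ if $q=0$. The *label* of the equation is $\chi_q=\sigma_q\bmod2$.

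3. *Probes.* Give equation $q$ a group of $R$ probes with scale $5K+2K'+1$ and load $L_q=\sigma_q+2M_q$. Omit the group if $q\ge1$ and one of its variables occurs more than $16(C+1)/\delta$ times in equations $1,\dots,CN$. By Markov's inequality, this happens with probability at most $\delta$.

4. *Audience.* Add one probe, the *hub*, of scale $2$ with weight $1$ on each of $z_0,z_1$. Attach a path of probability-one edges leaving it. Choose its length so that $n=\Theta(N)$ is deterministic and the path holds at least $(1-\delta)n$ nodes, padding with isolated nodes so that the length is deterministic too.

The network is acyclic, and all non-influencers have bounded degree. Let $\xi\in[0,1]$ be the share of $s_0$ in the hub. Then
$$|\psi_\omega(s_0)/n-\xi|\le\delta.\tag{6}$$
Let $Y'$ be the entries of $z_0$, $z_1$, the hub and the path. Let $\mathcal Z$ consist of the network and all other entries. Given $z_0$, the pair $(Y',\xi)$ is independent of $\mathcal Z$.

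**Lemma 5.5.** *For large enough $R$, the bit $z_0$ can be recovered from $\mathcal Z$ with error probability at most $9\delta+o(1)$.*

*Proof.* By Lemma 5.1, choose $R$ so that each retained load is read exactly, except with probability $\delta$. The noise bits change a label with probability at most $K\nu\le\delta$.

Let $\hat x$ agree with as many as possible of the labels read for $q\ge1$. In expectation, $x$ and $\hat x$ have different parities on at most a $6\delta$ fraction of the equations $q\ge1$, including the omitted ones.

By Hoeffding's inequality and a union bound, except with probability $2^Ne^{-2\delta^2CN}=o(1)$, the fraction of all quadruples on which they differ exceeds the fraction on these equations by at most $\delta$. The variables of equation $0$ are independent of $(x,\hat x)$. So $\hat x$ predicts their parity with error at most $7\delta+o(1)$. Subtract this prediction from the label read for equation $0$, which adds at most $2\delta$ to the error. □

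**Lemma 5.6.** *Assume sparse LPN. For large enough $K'$, polynomial-size circuits have advantage at most $\delta+o(1)$ in distinguishing the laws of $\mathcal Z$ given $z_0=0$ and given $z_0=1$.*

*Proof.* *Masks.* Write $L_q=\chi_q+2(j+M_q)$, where $j=\lfloor\sigma_q/2\rfloor\le3K$. By Lemma 5.2, choose $K'$ so that the mask laws satisfy $\sum_{j=0}^{3K}d_{\mathrm{TV}}(P_j,P_0)\le\epsilon$. Their pointwise minimum has mass at least $1-\epsilon$. Hence
$$P_j=(1-\epsilon)P+\epsilon P'_j$$
for a distribution $P$ that does not depend on $j$.

We may thus let each mask *fail* independently with probability $\epsilon$, using $P'_j$ if it fails and $P$ otherwise. In the latter case, its record and $L_q$ can be generated from $\chi_q$ alone. Call an equation *leaky* if its mask fails or none of its noise bits is erased. This has probability at most $2\epsilon$.

*Spread of the leaks.* Let $Q_0$ consist of the variables with no erased bit and the variables of leaky equations $q\ge1$. With probability $1-o(1)$, we have $|Q_0|\le m_0=\lceil10C\epsilon N\rceil$.

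Start with $Q=Q_0$. While some equation $q\ge1$ has two or three positions in $Q$, add its variables to $Q$. The result does not depend on the order. Each step uses a new non-leaky equation and adds at most two variables.

If there are $m_0$ steps, then $Q_0$ together with some $2m_0$ variables contains $m_0$ non-leaky equations. The variables of non-leaky equations are independent of $Q_0$. Given $|Q_0|\le m_0$, this event has probability at most
$$\binom N{2m_0}\binom{CN}{m_0}\Big(\frac{3m_0}N\Big)^{4m_0}\le\Big(\frac{407\,Cm_0}N\Big)^{m_0}=o(1).$$
So $|Q|\le3m_0$ with probability $1-o(1)$.

Define the *pattern* to consist of the erasures in parts 1 and 2 other than those of mask bits, the mask failures, the set $Q$, and the positions occupied by variables of $Q$ together with their contents. It is independent of $z_0$. Call it *good* if $|Q|\le N/2$ and equation $0$ is non-leaky and avoids $Q$. It is good except with probability $2\epsilon+12m_0/N+o(1)\le\delta$.

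Fix a good pattern. Each equation either lies inside $Q$, or is non-leaky and has three or four *free* positions outside $Q$. Call equations of the second kind *open*. Any filling of the free positions from $[N]\setminus Q$ produces the same $Q$. Given the pattern, these positions are therefore independent and uniform on $[N]\setminus Q$.

*Simulation.* Take $10CN'$ sparse LPN samples of noise rate $\mu$, with the secret indexed by the $N'\ge N/2$ variables outside $Q$. Flipping a label again with probability $\mu$ gives a three-variable sample of noise rate $\nu$. Adding two samples with the same first index gives a four-variable sample of noise rate $\nu$. Pairing leaves at most $N'$ samples unused, so we obtain $CN+1$ independent samples of each kind. Both operations preserve uniform labels.

Designate one erased noise bit in each open equation. Draw all other noise bits, all bits of variables in $Q$, and the unerased bits of the other variables. A variable outside $Q$ has an erased bit, so its parity is uniform and independent of its record. We let the secret supply that parity.

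For an equation inside $Q$, we know $\sigma_q$ and can generate its load and mask record. For an open equation, use a fresh sample to fill the free positions. The noise of the sample plays the role of the designated bit. Adding the known bits to the sample's label, including $z_0$ when $q=0$, gives $\chi_q$. Generate the load and mask record from $P$. Finally, build the network and generate the entries from the records and loads.

With true samples, this produces the law of $\mathcal Z$ given the pattern and $z_0$. With uniform labels, the output does not depend on $z_0$, which enters only through $\chi_0$. The pattern can be hard-wired into a circuit. So the assumption bounds the advantage by $o(1)$, uniformly over good patterns. □

*Proof of Theorem 2.5.* Put $V_0=\mathbb E\,\mathrm{Var}(\xi\mid Y')$ and $V_1=\mathbb E\,\mathrm{Var}(\xi\mid Y',z_0)$. We first bound their difference.

For $i\in\{0,1\}$, let $\Omega_i$ be the event that both special bits are erased, $z_i=1$, $z_{1-i}=0$, and the edge from $z_i$ to the hub is live. Each has probability $\eta^2/8$, and $Y'$ has the same law under both. So $\Pr[\Omega_0\mid Y']=\Pr[\Omega_1\mid Y']$. Call this value $\phi$.

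We have $\xi=1$ on $\Omega_0$, $z_0=0$ on $\Omega_1$, and $\xi=0$ whenever $z_0=0$. Therefore
$$
\begin{aligned}
V_0-V_1&=\mathbb E\big[(\mathbb E[\xi\mid Y',z_0]-\mathbb E[\xi\mid Y'])^2\big]\\
&\ge\mathbb E\big[\Pr[z_0=0\mid Y']\cdot\mathbb E[\xi\mid Y']^2\big]\ \ge\ \mathbb E\phi^3\ \ge\ (\eta^2/8)^3.
\end{aligned}
$$

Below, errors are averaged over the random network, $N$ is large, and the constants in $O(\delta)$ are absolute. By Lemma 5.5 and (6), the optimal error for $s_0$ is at most $(V_1+O(\delta))n^2$.

Now take an efficient estimator. Clip it to $[0,n]$ and stop it after $1/\delta$ times its expected time bound. This adds at most $\delta n^2$ to its error and makes it a polynomial-size randomized circuit.

Replace $\mathcal Z$ in its input by an independent copy. By Lemma 5.6, this changes $\mathbb E(\hat\psi(s_0)/n-\xi)^2$ by $O(\delta)$. Indeed, for either value of $z_0$, a distinguisher can sample $(Y',\xi)$ itself and accept with probability equal to this squared error. After the replacement, the expectation is at least $V_0$. By (6), the original error for $s_0$ is at least $(V_0-O(\delta))n^2$.

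The excess error for $s_1$ is nonnegative. Hence, for small $\delta$ and every large $N$, some network in the construction has
$$\mathrm{MSE}-\mathrm{MMSE}\ge\tfrac14(\eta^2/8)^3n^2.\qquad\square$$

## 6 RELATED WORK

The closest work is [18], which defines ICA and treats exact timestamps. For that log, its guarantees hold for every observation, whereas our running time is averaged over observations. Shen, Gilad and Roy [15] study the complexity of Shapley attribution to seeds under the IC model.

Our sampler uses cycle popping, due to Wilson [16], and cluster popping, due to Gorodezky and Pak [9]. We rely on the analysis of Guo, Jerrum and Liu [12] and the implementation of Guo and He [10]. Guo and Jerrum [11] proved a polynomial bound on bi-directed graphs. Xiao, Aslay and Gionis [17] applied popping methods to cascade reconstruction.

Chen and Liu [4] recently gave a fully polynomial randomized approximation scheme for root-to-all reliability in every directed graph. This is the counting problem behind the third row of Table 1, and their polynomial bound holds on every input. On the algorithmic side, our additions are the factorization for all stable schemes and the linear bound on average.

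Approximate Bayesian inference is NP-hard for worst-case evidence [5], and explaining snapshots of deterministic threshold dynamics is also hard [2]. Such results do not bound an error averaged over the model's own observations. In that setting, Ghio et al. [6] searched numerically for a hard phase of spreading inference on random networks and found none. A hard phase has since been conjectured when the sources have a neural-network prior [7]. Our lower bounds use designed networks with known sources, and they cover every unstable scheme.

Hiding a bit in a noisy lattice coset is the idea of Goldreich and Goldwasser [8]. Masking a value by much larger noise, and adding parity samples to cancel a variable, are standard cryptographic devices.

## 7 CONCLUSION

For discrete-time IC and LT cascades with independently logged entries, stability determines whether contributions can be allocated near-optimally in polynomial time, assuming either lattice hardness or sparse LPN. Stable schemes admit exact posterior sampling in expected linear time. Under the lattice assumption, every unstable scheme has networks whose logs determine the contributions to within $O(\sqrt n)$ in root-mean-square, while an efficient estimator errs by $\Omega(n)$. We leave open the corresponding classification for continuous time, and for the setting in which each edge probability is the reciprocal of the in-degree.
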